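# Near-exact Scenario Trees of Horizon-independent Width for Constrained Linear Systems with a Bounded Ratio of Parametric to Additive Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage Model Predictive Control (MPC) models full recourse, but its scenario tree grows exponentially with the horizon. We bound the number of nodes per stage that is needed if nodes may be bundled, that is, replaced by convex combinations of other nodes. Consider a time-varying linear system with $n$ states and compact convex constraints, whose parametric uncertainty moves the successor state by at most $\Lambda$ times the spread of the additive disturbance. We prove that $(C^n(1+\Lambda)/\varepsilon)^{6n}$ nodes per stage, with an absolute constant $C$, cover the feasible domain of the full tree, up to a relative margin $\varepsilon$ in the disturbances and the constraints. The bound is independent of the horizon, the time constants and the number of inputs. Conversely, for $n\ge2$ and horizons of at least $\Lambda^2/\varepsilon$, some systems need $(\Lambda/(4000\varepsilon))^{n-1}$ nodes. A three-state example shows that linear feedback of the additive disturbances can lose a factor of order $\Lambda$, even with scenario-dependent gains. The upper bound is an existence result; the offline cost of finding the nodes is not bounded here.

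## 1 Introduction

A robust MPC scheme has to describe how future inputs react to future uncertainty. For linear systems with polytopic uncertainty, the scenario tree of feedback min-max and multi-stage MPC does so exactly, at a size that is exponential in the horizon [2, 3]. Tube-based schemes propagate sets of fixed complexity instead [4, 5, 6, 7]; see [8] for a survey. Their size is linear in the horizon, but their feasible domain can be much smaller.

Subramanian, Lucia, Paulen and Engell [1] combine the two approaches. Their tree branches on the large uncertainties up to a robust horizon, and tubes cover the small disturbances and the remaining stages. A related combination is given in [9]. Remark 2 of [1] suggests, without analysis, that several nodes can be bundled into one tube. Suppose that bundling is allowed at every stage and that a bundle may branch again from its vertices. The trade-off between conservatism and complexity then becomes a precise question: *how many nodes per stage are needed to match the full tree, and which property of the uncertainty determines this number?*

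The standard answer approximates the exact feasible set at each stage by a polytope [10]. The errors accumulate, and accuracy $\varepsilon$ over $N$ stages costs of the order of $(N/\varepsilon)^{(n-1)/2}$ nodes. The worst-case bounds for dual dynamic programming at a fixed total error also contain a power of $N$ that grows with $n$ [11]. One can instead hide each error in the margin of a full-dimensional disturbance set, but the resulting bound diverges for small disturbances and for fast sampling. In the absence of inputs, this accumulation is known as the wrapping effect [12, 13]. We know of no earlier bound for the robust control problem that is uniform in the horizon and in the dynamics.

This paper gives such a bound. The key results are as follows:

1. Let $\Lambda$ bound the ratio of parametric to additive uncertainty (Assumption 1). For compact convex constraints and disturbance sets, $(C^n(1+\Lambda)/\varepsilon)^{6n}$ nodes per stage match the full tree up to a relative margin $\varepsilon$ in these sets (Theorem 1). No stability, controllability or symmetry is assumed. The horizon may be infinite (Corollary 2). Purely additive uncertainty is the case $\Lambda=0$.
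2. For $n\ge2$, some time-invariant systems need $(\min\{\Lambda/\varepsilon,\sqrt{N/\varepsilon}\}/4000)^{n-1}$ nodes (Theorem 2). For $\Lambda\ge1$ and long horizons, the worst-case number of nodes thus lies between two powers of $\Lambda/\varepsilon$ whose exponents are linear in $n$.
3. Branching on all parametric uncertainty and feeding back the additive disturbances linearly is not a substitute. In a finite-horizon example with three states, it loses a factor of at least $\Lambda/16$ in the tolerated disturbance (Proposition 1).

The proof uses four classical ideas: vertex interpolation [14], moving coordinates against wrapping [12], control with a guide [15], and Blackwell's observation that errors tangent to a sphere are of second order [16]. The new ingredients are coordinates that sort the time scales of an arbitrary time-varying system (Lemma 2), and a recursion that merges these time scales one at a time, at a cost independent of their separation (Lemma 3).

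## 2 Preliminaries

We consider systems of the form
$$x_{t+1}=Ax_t+Bu_t+w,\qquad (A,B)\in\Theta_t,\quad w\in\mathsf W_t,\qquad t=0,\dots,N-1,\tag{1}$$
with $x_t\in\mathbb R^n$, subject to $(x_t,u_t)\in\mathbb Y_t$ and $x_N\in\mathbb X_f$. Each $\Theta_t$ is a polytope of matrix pairs. The sets $\mathsf W_t$, $\mathbb Y_t$ and $\mathbb X_f$ are non-empty, compact and convex. The uncertainty may change at every step and is realized after $u_t$ is chosen.

Sums of sets are Minkowski sums. For a convex set $S$ we write
$$\Delta S=S+(-S),\qquad S^\varepsilon=S+\varepsilon\,\Delta S .$$
If $S=-S$, then $S^\varepsilon=(1+2\varepsilon)S$. The Euclidean unit ball is $\mathbb B$, and $\mathsf Q=[-1,1]^n$. *Step $t$* is the transition from stage $t$ to stage $t+1$. The *inner steps* of an interval of stages $[a,b]$ are $a,\dots,b-1$.

### 2.1 Multi-stage MPC

The feasible domains for the data $(\mathsf W_t,\mathbb Y_t,\mathbb X_f)$ are $\mathtt X_N=\mathbb X_f$ and
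$$\mathtt X_t=\{x\mid \exists u:\ (x,u)\in\mathbb Y_t,\ Ax+Bu+\mathsf W_t\subseteq\mathtt X_{t+1}\ \ \forall (A,B)\in\Theta_t\}.\tag{2}$$
They are compact and convex. The set $\mathtt X_0$ consists of the states from which some causal policy satisfies the constraints robustly. For polytopic $\mathsf W_t$, it is the feasible domain of the scenario tree that branches on all vertices until stage $N$.

## 3 Bundled multi-stage MPC

### 3.1 Handling long horizons by bundling

**Definition 1.** A *bundled tree of width $M$* for the data $(\mathsf W_t,\mathbb Y_t,\mathbb X_f)$ consists of sets $\mathsf Z_0,\dots,\mathsf Z_N\subset\mathbb R^n$ of at most $M$ nodes each, and of inputs $v_t(z)$, such that $\mathsf Z_N\subseteq\mathbb X_f$ and
$$(z,v_t(z))\in\mathbb Y_t,\qquad Az+Bv_t(z)+\mathsf W_t\subseteq\operatorname{conv}\mathsf Z_{t+1}\tag{3}$$
for all $t<N$, $z\in\mathsf Z_t$ and $(A,B)\in\Theta_t$. Its *domain* is $\operatorname{conv}\mathsf Z_0$.

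A feasible scenario tree is a bundled tree. So are the vertices of a polytopic tube with their inputs.

A bundled tree defines a recursively feasible controller [14]. Write the state as a convex combination of nodes and apply the same combination of their inputs. By (3), the constraints hold and the next state lies in $\operatorname{conv}\mathsf Z_{t+1}$. For polytopic data, freezing the convex weights that realize the inclusions in (3) makes these conditions linear in the nodes and inputs. At fixed width, their number grows linearly with $N$.

### 3.2 Classification of the uncertainties

In [1], all parametric uncertainties are classified as large. We measure them against the additive disturbances.

**Assumption 1.** There is a number $\Lambda\ge0$ such that
$$(A-A')x+(B-B')u\in\Lambda\,\Delta\mathsf W_t$$
for all $t$, all $(x,u)\in\mathbb Y_t$ and all $(A,B),(A',B')\in\Theta_t$.

The assumption holds with $\Lambda=0$ if the matrices are known. On a finite horizon it holds for some $\Lambda$ whenever the sets $\mathsf W_t$ have interior points, as is assumed in [1]. In an Euler discretization both sides are proportional to the sampling time, so $\Lambda$ does not depend on it.

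### 3.3 Problem formulation

**Definition 2.** Let $0<\varepsilon\le1$. An *$\varepsilon$-exact tree* is a bundled tree for $(\mathsf W_t,\mathbb Y_t^\varepsilon,\mathbb X_f^\varepsilon)$ whose domain contains the feasible domain $\mathtt X_0$ for $(\mathsf W_t^\varepsilon,\mathbb Y_t,\mathbb X_f)$.

We ask for the smallest width of an $\varepsilon$-exact tree. Corollary 1 gives a version in which the constraints are not relaxed.

**Remark 1.** If all the sets are symmetric about the origin, [10] gives polytopes with $\mathtt X_t\subseteq\mathsf P_t\subseteq(1+\delta)\mathtt X_t$ and $O_n(\delta^{-(n-1)/2})$ vertices. For $\delta=\varepsilon/(N+1)$, the vertices of $(1+\delta)^t\mathsf P_t$ form an $\varepsilon$-exact tree. This is the bound $O_n((N/\varepsilon)^{(n-1)/2})$ quoted in the introduction.

## 4 Construction details

### 4.1 Variations around the exact policy

In this subsection Assumption 1 holds, and $\mathsf W_t$, $\mathbb Y_t$, $\mathbb X_f$ have interior points. The sets $\mathtt X_t$ are the feasible domains for $(\mathsf W_t^\varepsilon,\mathbb Y_t,\mathbb X_f)$, and $\mathtt X_0\neq\emptyset$. For $x\in\mathtt X_t$, fix an input $u_t(x)$ as in (2) and put
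$$\Phi_t(x)=\{Ax+Bu_t(x)+w\mid (A,B)\in\Theta_t,\ w\in\mathsf W_t^\varepsilon\}\subseteq\mathtt X_{t+1}.$$
Fix one closed-loop trajectory $\bar x_{t+1}\in\Phi_t(\bar x_t)$, and one pair $(\bar A_t,\bar B_t)\in\Theta_t$ for each $t$.

A *variation* is a sequence $e_0,\dots,e_N$ with $e_N\in\Delta\mathbb X_f$ for which there are $\nu_t$ such that
$$(e_t,\nu_t)\in\Delta\mathbb Y_t,\qquad e_{t+1}\in\bar A_te_t+\bar B_t\nu_t+3(1+\Lambda)\Delta\mathsf W_t .\tag{4}$$
Let $\mathsf E_t$ be the set of values $e_t$, and $\mathsf G_t$ the set of pairs $(e_t,e_{t+1})$, over all variations.

These sets are compact, convex and symmetric. Each $\mathsf E_t$ has interior points, since every sufficiently small sequence is a variation. The two projections of $\mathsf G_t$ are $\mathsf E_t$ and $\mathsf E_{t+1}$. We call any family with these properties a *chain*. A *path of size $s$* is a sequence with $(e_t,e_{t+1})\in s\mathsf G_t$. In a chain, every point of $s\mathsf E_t$ extends forwards and backwards to a path of size $s$.

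**Lemma 1.** *Let $\mathtt X_t^\circ=\mathtt X_t\cap(\bar x_t+\mathsf E_t)$ and $\alpha=\varepsilon/(5(1+\Lambda))$. Then $\mathtt X_0^\circ=\mathtt X_0$, and the following hold for $t<N$ and $x\in\mathtt X^\circ_t$.*

1. *Every $x^+\in\Phi_t(x)$ satisfies $(x-\bar x_t,x^+-\bar x_{t+1})\in\mathsf G_t$. In particular, $\Phi_t(x)\subseteq\mathtt X^\circ_{t+1}$.*
2. *If $(e,e^+)\in\alpha\mathsf G_t$, there is an input $v$ with $(x+e,v)\in\mathbb Y_t^\varepsilon$ and $A(x+e)+Bv+\mathsf W_t\subseteq\Phi_t(x)+e^+$ for all $(A,B)\in\Theta_t$.*

**Proof.** The difference of two closed-loop trajectories satisfies (4), because the parametric terms contribute an element of $2\Lambda\Delta\mathsf W_t$ and the disturbances an element of $(1+2\varepsilon)\Delta\mathsf W_t$. This gives $\mathtt X_0^\circ=\mathtt X_0$.

For part 1, continue $x,x^+$ to a closed-loop trajectory and subtract $\bar x$. Append the result to the initial piece of a variation that reaches $x-\bar x_t$ at stage $t$.

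For part 2, write $e^+=\bar A_te+\bar B_t\nu+d$ with $(e,\nu)\in\alpha\Delta\mathbb Y_t$ and $d\in3\alpha(1+\Lambda)\Delta\mathsf W_t$. Put $v=u_t(x)+\nu$. Then $(x+e,v)\in\mathbb Y_t^\varepsilon$, and
$$A(x+e)+Bv+w=Ax+Bu_t(x)+\big[w-d+(A-\bar A_t)e+(B-\bar B_t)\nu\big]+e^+ .$$
For $w\in\mathsf W_t$, the bracket lies in $\mathsf W_t+\alpha(3+5\Lambda)\Delta\mathsf W_t\subseteq\mathsf W_t^\varepsilon$. ∎

### 4.2 Time scales and a tube for small errors

**Definition 3.** A *rate structure* assigns to every step an integer $m(t)\in\{0,\dots,n\}$ and numbers $r_1(t),\dots,r_n(t)\ge0$. A *$j$-epoch* is a maximal interval of stages whose inner steps all have $m(t)\ge j$; it may be a single stage. We require that

- $r_j(t)=1$ for $j>m(t)$, and
- the sum of $r_j(t)$ over the inner steps of any $j$-epoch is at most $1$.

Let $\Pi_j$ be the projection that sets the coordinates with index above $j$ to zero, and let $\mathsf D_t=\prod_i[-r_i(t),r_i(t)]$. Informally, the first $m(t)$ coordinates survive step $t$ and move at the rates $r_i(t)$, while the others are reset.

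**Lemma 2.** *Let a chain in dimension $n$ be given on a finite interval, and let $\kappa=35^n$. There are linear coordinates at each stage, a rate structure, and compact convex symmetric sets $\mathsf S_t$ such that:*

1. *$\mathsf E_t\subseteq\mathsf Q\subseteq\mathsf S_t\subseteq\kappa\mathsf E_t$;*
2. *$e^+\in\Pi_{m(t)}e+\mathsf D_t$ for all $(e,e^+)\in\mathsf G_t$;*
3. *for every step $t$ and $e\in\mathsf S_t$ there is $e^+$ with $(e,e^+)\in\kappa\mathsf G_t$ and $e^++\mathsf D_t\subseteq\mathsf S_{t+1}$.*

**Proof.** We use induction on $n$. The case $n=0$ is trivial. Put $\kappa'=35^{n-1}$ and $\kappa_1=4\kappa'+3$.

*The $1$-epochs.* Start at the first stage $a$. Let $b\ge a$ be the smallest stage such that either $b$ is the final stage, or every point of $\mathsf E_a$ starts a path of size $4$ that vanishes at stage $b+1$. Declare $[a,b]$ a $1$-epoch. If $b$ is not final, set $m(b)=0$ and continue from $b+1$.

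*A slow coordinate on $[a,b]$.* We claim that there are linear functionals $p_a,\dots,p_b$ with $\max_{\mathsf E_a}p_a=1$ and
$$\sum_{t=a}^{b-1}s_t\le\tfrac14,\qquad s_t:=\max_{(y,y^+)\in\mathsf G_t}|p_t(y)-p_{t+1}(y^+)| .$$
This is clear if $b=a$. Otherwise, by the minimality of $b$, some $e\in\mathsf E_a$ starts no path of size $4$ that vanishes at stage $b$. Thus $(e,0,\dots,0)$ lies outside the compact convex set
$$\{(y_a,\ y_{a+1}-y_a^+,\ \dots,\ y_{b-1}-y_{b-2}^+,\ -y_{b-1}^+)\mid (y_t,y_t^+)\in4\mathsf G_t\}.$$
Strict separation gives functionals with $p_a(e)>4\sum s_t$, and normalization proves the claim.

Choose a path $\xi_a,\dots,\xi_b$ of size $1$ with $\xi_a\in\mathsf E_a$ and $p_a(\xi_a)=1$. Then $g_t:=p_t(\xi_t)\ge\frac34$ and $|g_{t+1}-g_t|\le s_t$. Backward extension shows that $|p_t|\le\frac54$ on $\mathsf E_t$. Hence $\ell_t=p_t/g_t$ satisfies $\ell_t(\xi_t)=1$ and $|\ell_t|\le2$ on $\mathsf E_t$. For $(y,y^+)\in\mathsf G_t$,
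$$|\ell_{t+1}(y^+)-\ell_t(y)|\le\tfrac43s_t+\tfrac54\cdot\tfrac{16}9s_t\le4s_t .\tag{5}$$

*The other coordinates.* Project $\mathsf E_t$ and $\mathsf G_t$ onto the kernels of the $\ell_t$ by $y\mapsto y-\ell_t(y)\xi_t$. This gives a chain $\mathsf E'_t,\mathsf G'_t$ on $[a,b]$ in dimension $n-1$, with $\mathsf E'_t\subseteq3\mathsf E_t$. Apply the induction hypothesis to it, and mark the resulting objects by primes.

Take $\ell_t/2$ as the first coordinate, followed by the coordinates of the projection. On the inner steps of $[a,b]$ put $m=m'+1$, $r_1(t)=2s_t$ and $r_{i+1}=r_i'$. This defines a rate structure with $\mathsf E_t\subseteq\mathsf Q$. Property 2 holds on the inner steps by (5) and induction. On the steps with $m(t)=0$ it holds because $\mathsf D_t=\mathsf Q$.

*The tube.* Put $\mathsf S_t=\mathsf S_t^{\rm new}+\mathsf S_t^{\rm old}$, where
$$\mathsf S_t^{\rm new}=\mathsf S'_t+[-\mu_t,\mu_t]\,\xi_t,\qquad \mu_t=2+4(\kappa'+1)\sum_{a\le i<t}s_i\le\kappa'+3 .$$
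The set $\mathsf S_t^{\rm old}$ consists of the points at stage $t$ that start a path of size $4\kappa_1$ vanishing at stage $b+1$. In the last epoch we take $\mathsf S^{\rm old}_t=\kappa_1\mathsf E_t$ instead. Then
$$\mathsf Q\subseteq\mathsf S^{\rm new}_t\subseteq\kappa_1\mathsf E_t,\qquad \mathsf S^{\rm old}_t\subseteq4\kappa_1\mathsf E_t,\qquad \kappa_1\mathsf E_a\subseteq\mathsf S_a^{\rm old}.$$
Since $5\kappa_1\le\kappa$, property 1 follows.

For property 3, first let $t$ be an inner step of $[a,b]$. A point of $\mathsf S_t^{\rm old}$ follows its path into $\mathsf S^{\rm old}_{t+1}$. For $e'+\lambda\xi_t\in\mathsf S_t^{\rm new}$, take the successor $e'^+$ given by induction, and a preimage $(y,y^+)\in\kappa'\mathsf G_t$ of $(e',e'^+)$. Then
$$(y,y^+)+(\lambda-\ell_t(y))(\xi_t,\xi_{t+1})=(e'+\lambda\xi_t,\ e'^++\lambda^+\xi_{t+1})\in\kappa_1\mathsf G_t,$$
where $|\lambda^+-\lambda|\le4\kappa's_t$ by (5). As $\mathsf D_t=\mathsf D'_t+[-4s_t,4s_t]\,\xi_{t+1}$, this successor plus $\mathsf D_t$ lies in $\mathsf S^{\rm new}_{t+1}$.

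At step $b$, the old part moves to $0$. The new part moves into $\kappa_1\mathsf E_{b+1}\subseteq\mathsf S^{\rm old}_{b+1}$, and $\mathsf D_b=\mathsf Q\subseteq\mathsf S^{\rm new}_{b+1}$. In both cases the total step has size $5\kappa_1$. ∎

### 4.3 Placement of the nodes

Each node $z$ will imitate a nearby *guide* $c$, and the error $z-c$ will be kept in a sum of balls. For a short time, a small piece of a circle can be replaced by a tangent segment at a cost of second order. Only the normal coordinate must then be followed accurately, so two coordinates have been merged into one. We repeat this from the slowest coordinate to the fastest.

**Lemma 3.** *Let a rate structure on $[0,N]$ and $0<\beta\le1$ be given. Let $\mathsf C_t\subseteq\mathsf Q$ be non-empty closed convex sets. For $t<N$ and $c\in\mathsf C_t$, let $F_t(c)$ be a non-empty set with*
$$F_t(c)\subseteq\Pi_{m(t)}c+\mathsf D_t,\qquad F_t(c)+\beta(I-\Pi_{m(t)})\mathsf Q\subseteq\mathsf C_{t+1}.\tag{6}$$
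*Then there are sets $\mathsf Z_t$ of at most $(20\cdot74^n/\beta)^{6n}$ points with $\mathsf C_0\subseteq\operatorname{conv}\mathsf Z_0$, such that every $z\in\mathsf Z_t$ has a guide $c\in\mathsf C_t$ with $z-c\in\beta\mathsf Q$ and, if $t<N$,*
$$F_t(c)+\Pi_{m(t)}(z-c)\subseteq\operatorname{conv}\mathsf Z_{t+1}.$$

**Proof.** Add an auxiliary coordinate with index $0$, in which all the given sets vanish and which every $\Pi_j$ keeps. Let $\mathbb V_j$ be the span of the unit vectors $\mathbf e_0,\dots,\mathbf e_j$, and $\mathbb B_j$ its Euclidean unit ball. Put
$$\Gamma=7^n,\qquad\eta=\frac\beta2,\qquad\beta_j=20^{-j}\beta,\qquad h=\frac{\beta_n^2}{50\Gamma},\qquad\delta=\frac{25h^2}{\beta_n}.$$

*Step 1: weights and blocks.* We give each $j$-epoch $J$ a weight $\omega(J)>0$ and partition it into intervals called *$j$-blocks*. Write $\omega_j(t)$ for the weight of the $j$-epoch containing stage $t$. For steps with $m(t)\ge j$, let
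$$\tau_j(t)=\sum_{i=1}^j\omega_i(t)r_i(t),$$
and let $\tau_j(J)$ be the sum over the inner steps of an interval $J$. A step between two $j$-blocks is a *$j$-cut*. We shall ensure that, for every $j$-epoch $J$,
$$\tau_j(J)\le7^j\omega(J),\qquad J\text{ contains at most }7^j/h\text{ blocks},\qquad \tau_j(\mathcal I)\le h\,\omega(J)\text{ for each of its blocks }\mathcal I.\tag{7}$$

The only $0$-epoch is $[0,N]$. It has weight $1$ and is a single block. Now let $J$ be a $j$-epoch, $j<n$, that satisfies (7). Define $\rho_j$ on $J$ by $\rho_j=2h\omega(J)$ at the first stage and
$$\rho_j(t+1)=\big(1-\eta\,\mathbf 1[m(t)=j]\big)\rho_j(t)+2\tau_j(t)+2h\omega(J)\,\mathbf 1[t\text{ is a }j\text{-cut}].\tag{8}$$
On a $(j+1)$-epoch $J'\subseteq J$ this function is non-decreasing. Denote its last value by $\rho_j(J')$. Summing (8) and using (7) gives $\sum_{J'}\eta\rho_j(J')\le4\cdot7^j\omega(J)$. We set
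$$\omega(J')=\frac{\tau_j(J')+\eta\rho_j(J')}{5\cdot7^j}>0 .$$
It follows that
$$\sum_{J'\subseteq J}\omega(J')\le\omega(J),\qquad\rho_j(t)\le\Gamma\,\omega_{j+1}(t)/\eta .\tag{9}$$
Moreover, $\tau_{j+1}(J')\le(5\cdot7^j+1)\omega(J')$.

Split each intersection of $J'$ with a $j$-block, from left to right, into maximal intervals $\mathcal I$ with $\tau_{j+1}(\mathcal I)\le h\omega(J')$. These are the $(j+1)$-blocks. Each new cut, together with the block before it, contributes more than $h\omega(J')$ to $\tau_{j+1}(J')$. Hence $J'$ has at most $(6\cdot7^j+1)/h$ blocks, and (7) holds for $j+1$. Every $j$-cut is also a $(j+1)$-cut.

From now on we multiply coordinate $i$ at stage $t$ by $\omega_i(t)$ and keep the names of all sets. Balls and inner products refer to the scaled coordinates. The expression $F_t(c)+\Pi_{m(t)}(z-c)$ keeps its form, because $\omega_i(t+1)=\omega_i(t)$ for $i\le m(t)$. For $j\le m(t)$ we have
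$$\Pi_j\big(F_t(c)-c\big)\subseteq\Pi_j\mathsf D_t\subseteq\tau_j(t)\,\mathbb B_j .\tag{10}$$

*Step 2: radii.* Put $R_j=\beta_j\omega_j$ at the first stage of every $j$-epoch, and write $R_j'=R_j+\delta\omega_j$. On the inner steps of the epoch let
$$R_j(t+1)=R_j(t)+\delta\omega_j(t)\,\mathbf 1[t\text{ is a }j\text{-cut}]+\mathbf 1[m(t)=j]\sum_{l>j}R'_l(t).$$
We claim that at all stages
$$\beta_j\omega_j\le R_j\le R'_j\le2\beta_j\omega_j,\qquad\sum_{l>j}R'_l\le\tfrac18\beta_j\omega_{j}.\tag{11}$$
Suppose that this holds for the levels above $j$. If $j<n$, then $\omega_l\le\omega_{j+1}$ for $l>j$, so $\sum_{l>j}R'_l\le\frac18\beta_j\omega_{j+1}$. This gives the second inequality. Each step with $m(t)=j$ ends a different $(j+1)$-epoch. By (9), these steps add at most $\frac18\beta_j\omega_j$ to $R_j$ over a $j$-epoch. By (7), the terms $\delta\omega_j$ in $R'_j$ total at most $\delta\omega_j\Gamma/h=\frac12\beta_n\omega_j$. Downward induction proves (11).

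Define the error sets
$$\Sigma_j(t)=\sum_{l\ge j}R_l(t)\mathbb B_l,\qquad\Sigma'_j(t)=R_j(t)\mathbb B_j+\sum_{l>j}R'_l(t)\mathbb B_l .$$
Since $\Pi_m\mathbb B_l=\mathbb B_m$ for $l>m$, the recursion for the radii gives
$$\Pi_{m(t)}\Sigma'_j(t)\subseteq\Sigma_j(t+1)\quad\text{if }t\text{ is a }(j+1)\text{-cut and }m(t)\ge j.\tag{12}$$

*Step 3: the inductive claim.* Let $M_j=(432\,\Gamma/h^3)^{n-j}$. We prove the following for $j=n,\dots,0$.

> Let $[a,b]$ be a $j$-block, let $p\in\mathbb V_j$ be a unit vector, and let $\mathsf H=\{y\in\mathbb V_j\mid\langle p,y\rangle\le0\}$. Let $\mathsf K\subseteq\mathsf C_a$ be a non-empty set on which $\langle p,\cdot\rangle$ varies by at most $2h\omega_j$. Then for $t\in[a,b]$ there are lists $\mathsf Z_t$ of at most $M_j$ nodes $z$, each with a guide $c\in\mathsf C_t$, such that, with $\mathsf P_t=\operatorname{conv}\mathsf Z_t+\mathsf H$:
>
> (a) $\mathsf K+\Sigma_j(a)\subseteq\mathsf P_a$;
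>
> (b) $z-c\in\mathsf H+\Sigma'_j(t)$ and $\langle p,z-c\rangle\ge\frac12\beta_j\omega_j$;
>
> (c) $F_t(c)+\Pi_{m(t)}(z-c)\subseteq\mathsf P_{t+1}$ if $t<b$;
>
> (d) $\Pi_jc\in\overline{\operatorname{conv}}\,\Pi_j\mathsf K+\sum_{a\le s<t}\Pi_j\mathsf D_s$.

Let $j=n$. Put $\mathsf K_a=\overline{\mathsf K}$, and let $\mathsf K_{t+1}$ be the closure of $\bigcup_{c\in\mathsf K_t}F_t(c)$. Let $c_t$ maximize $\langle p,\cdot\rangle$ on $\mathsf K_t$. Take the single node $c_t+R_np$, with guide $c_t$. The radius $R_n$ is constant on the block and $\mathsf P_t$ is a half-space, so (a)–(d) hold.

Now let $j<n$ and assume the claim for $j+1$. Let $\mathsf V$ be the plane spanned by $p$ and $\mathbf e_{j+1}$, and let $\mathsf T=\mathbb V_j\cap p^\perp$. Then $\mathsf T\subseteq\mathsf H$, and $\mathbb V_{j+1}$ is the orthogonal sum of $\mathsf T$ and $\mathsf V$.

Let $[a_1,b_1],[a_2,b_2],\dots$ be the $(j+1)$-blocks in $[a,b]$. We treat them in order. At the start of the $k$-th we shall have a non-empty set $\mathsf K^k\subseteq\mathsf C_{a_k}$ such that
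$$\Pi_j\mathsf K^k\subseteq\overline{\operatorname{conv}}\,\Pi_j\mathsf K+\sum_{a\le s<a_k}\Pi_j\mathsf D_s,\qquad\langle p,\cdot\rangle\text{ varies by at most }\rho_j(a_k)\text{ on }\mathsf K^k.\tag{13}$$
By (8), $\rho_j(a)\ge2h\omega_j$, so we can start with $\mathsf K^1=\mathsf K$.

*Step 4: the nodes on $[a_k,b_k]$.* Write $\omega=\omega_{j+1}$ and $\beta'=\beta_{j+1}$. Both $\omega$ and $R_j$ are constant on this block. By (9) and (13), the projection of $\mathsf K^k$ onto $\mathsf V$ lies in a rectangle with sides $\Gamma\omega/\eta$ and $2\omega$. Split $\mathsf K^k$ into at most $12\Gamma/(\beta h^2)$ non-empty parts $\mathsf K'$, each of which projects into a square of side $h\omega$. Let $p'$ range over $L=\lceil8\beta/h\rceil\le9\beta/h$ equally spaced unit vectors of $\mathsf V$.

For every pair $(\mathsf K',p')$, apply the claim at level $j+1$ to obtain $\mathsf Z'_t$, $\mathsf H'$ and $\mathsf P'_t$. Let $q'\in\mathsf V$ be a unit vector orthogonal to $p'$, so that
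$$\mathsf H'=\mathsf T+\mathbb Rq'+\mathbb R_{\le0}\,p' .$$
Fix $c^0\in\mathsf K'$, put $\theta_t=\sum_{a_k\le s<t}\tau_{j+1}(s)\le h\omega$, and define
$$\mathsf O_t=\{y\mid|\langle q',y-c^0\rangle|\le3h\omega+\theta_t,\ \ \langle p',y-c^0\rangle\ge-\theta_t\}.$$
By (d) at level $j+1$ and (10), the guide $c$ of any $z'\in\mathsf Z'_t$ satisfies
$$|\langle p',c-c^0\rangle|\le2h\omega+\theta_t,\qquad|\langle q',c-c^0\rangle|\le2h\omega+\theta_t .\tag{14}$$
Together with (b) and $\frac12\beta'\ge2h$, this shows that $\mu(z'):=\langle p',z'-c^0\rangle+\theta_t\ge0$.

Associate with $z'$ the four *corners* $g=z'+\lambda q'-\mu p'$, where $\mu\in\{0,\mu(z')\}$ and $\lambda$ is chosen so that $\langle q',g-c^0\rangle=\pm(3h\omega+\theta_t)$. They lie in $(z'+\mathsf H')\cap\mathsf O_t$, and
$$\mathsf P'_t\cap\mathsf O_t=\mathsf T+\operatorname{conv}\{\text{corners}\}.\tag{15}$$
Indeed, modulo $\mathsf T$, a point of the left side is a convex combination $\sum\pi_iz'_i$ plus $\lambda q'-\mu p'$, with $0\le\mu\le\sum\pi_i\mu(z'_i)$ and with its $q'$-coordinate between the two extreme values.

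Let $\mathsf Z_t$ consist of the points $g+R_jp$, over all corners of all pairs $(\mathsf K',p')$. Each inherits the guide of its $z'$. The number of nodes is at most
$$4\cdot\frac{12\Gamma}{\beta h^2}\cdot\frac{9\beta}h\,M_{j+1}=M_j .$$
Property (d) follows from (13) by applying $\Pi_j$ to (d) at level $j+1$.

To prove (b), let $g$ be a corner with guide $c$. By (b) at level $j+1$, we can write $g-c=y+s$ with
$$y\in\mathbb V_{j+1},\qquad\langle p',y\rangle\le R_{j+1},\qquad s\in\sum_{l>j+1}R'_l\mathbb B_l .$$
Removing the $q'$-component maps each of these balls into itself. Moving that component from $s$ to $y$, we may assume $\langle q',s\rangle=0$. Now $g\in\mathsf O_t$, (14) and (11) give
$$|\langle q',y\rangle|\le7h\omega,\qquad\langle p',y\rangle\ge-4h\omega-\tfrac18\beta'\omega\ge-R_{j+1}.$$
The projection of $y$ onto $\mathsf V$ therefore has length at most
$$\sqrt{R_{j+1}^2+49h^2\omega^2}\le R_{j+1}+25h^2\omega/\beta'\le R'_{j+1}.$$
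Hence $g-c\in\mathsf T+\sum_{l>j}R'_l\mathbb B_l$. Adding $R_jp$ and using (11) gives both parts of (b).

To prove (c) on an inner step $t$ of $[a_k,b_k]$, let $f\in F_t(c)$ and $g^+=f+\Pi_{m(t)}(g-c)$. Since $m(t)\ge j+1$, the map $\Pi_{m(t)}$ fixes $p$ and every point of $\mathsf H'$. Thus (c) at level $j+1$ gives $g^+\in\mathsf P'_{t+1}$. Also $\Pi_{j+1}(g^+-g)=\Pi_{j+1}(f-c)$ has length at most $\tau_{j+1}(t)$, so $g^+\in\mathsf O_{t+1}$. By (15), $g^++R_jp\in\mathsf P_{t+1}$.

Finally, we show that
$$\mathsf K^k+\Sigma_j(a_k)\subseteq\mathsf P_{a_k}.\tag{16}$$
For $k=1$ this is (a). We have $R_j\mathbb B_j\subseteq R_jp+\mathsf H$, and $R_{j+1}\mathbb B_{j+1}$ lies in $\mathsf T$ plus the convex hull of the circle of radius $R_{j+1}$ in $\mathsf V$. It therefore suffices to show that $c+y+s+R_jp\in\mathsf P_{a_k}$ whenever $c$ lies in a part $\mathsf K'$, the point $y$ lies on this circle, and $s\in\sum_{l>j+1}R_l\mathbb B_l$.

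By (11), the projection of $y+s$ onto $\mathsf V$ has length between $\frac78\beta'\omega$ and $\frac94\beta'\omega$. It makes an angle of at most $\pi/L$ with some $p'$. For this $p'$,
$$|\langle q',y+s\rangle|\le\tfrac94\beta'\omega\,\pi/L\le h\omega,\qquad\langle p',y+s\rangle\ge\tfrac12\beta'\omega\ge2h\omega .$$
Hence $c+y+s\in\mathsf O_{a_k}$. This point also lies in $\mathsf P'_{a_k}$, by (a) at level $j+1$. Now (15) proves (16).

*Step 5: passing a cut.* Let $t=b_k<b$, so that $m(t)\ge j$. Let $\tilde{\mathsf K}$ be the closure of the union of the sets $F_t(c)$ over all guides $c$ at stage $t$. By (d) at level $j+1$ and (10),
$$\Pi_j\tilde{\mathsf K}\subseteq\overline{\operatorname{conv}}\,\Pi_j\mathsf K^k+\sum_{a_k\le s\le t}\Pi_j\mathsf D_s .$$
By (8) and (13), $\langle p,\cdot\rangle$ therefore varies by at most $\rho_j(t)+2\tau_j(t)$ on $\tilde{\mathsf K}$.

If $m(t)>j$, put $\mathsf K^{k+1}=\tilde{\mathsf K}$. If $m(t)=j$, let $f^*$ maximize $\langle p,\cdot\rangle$ on $\tilde{\mathsf K}$, and put
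$$\mathsf K^{k+1}=\{f+\eta\,\Pi_j(f^*-f)\mid f\in\tilde{\mathsf K}\}.$$
Such a point equals $(1-\eta)f+\eta f^*+\eta(I-\Pi_j)(f-f^*)$. In the unscaled coordinates the last term lies in $\beta(I-\Pi_j)\mathsf Q$. Since $\mathsf C_{t+1}$ is closed and convex, (6) gives $\mathsf K^{k+1}\subseteq\mathsf C_{t+1}$. Moreover $\Pi_j\mathsf K^{k+1}\subseteq\operatorname{conv}\Pi_j\tilde{\mathsf K}$, and the range of $\langle p,\cdot\rangle$ has shrunk by the factor $1-\eta$.

In both cases (13) holds for $k+1$, and $\tilde{\mathsf K}\subseteq\mathsf K^{k+1}+\mathsf H$. Using (b), (12) and then (16) for the next block,
$$F_t(c)+\Pi_{m(t)}(z-c)\subseteq\mathsf K^{k+1}+\mathsf H+\Sigma_j(t+1)\subseteq\mathsf P_{t+1}.$$
This is (c) at the cut, and the claim is proved.

*Step 6: conclusion.* Apply the claim with $j=0$, $p=\mathbf e_0$ and $\mathsf K=\mathsf C_0$. Delete coordinate $0$, which removes $\mathsf H$. By (b), (9) and (11), coordinate $i\ge1$ of $z-c$ has modulus at most $\sum_{l\ge i}2\beta_l\omega_l\le\beta\omega_i$. After undoing the scaling, $z-c\in\beta\mathsf Q$. Properties (a) and (c) give the two required inclusions. Since $h=\beta^2/(50\cdot2800^n)$, we have $M_0\le(20\cdot74^n/\beta)^{6n}$. ∎

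## 5 Recursive feasibility and complexity properties

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the sets $\mathsf W_t,\mathbb Y_t,\mathbb X_f$ of system (1) be non-empty, compact and convex, and suppose that Assumption 1 holds. Then, for every horizon $N$ and every $0<\varepsilon\le1$, there is an $\varepsilon$-exact tree of width at most*
$$\left(\frac{C^n(1+\Lambda)}{\varepsilon}\right)^{6n}.\tag{17}$$

**Proof.** We may assume $\mathtt X_0\ne\emptyset$. Suppose first that all the sets have interior points. Apply Lemma 2 to the chain of Section 4.1. Describe states by their deviation from $\bar x_t$ in the resulting coordinates, so that $\mathtt X_t^\circ\subseteq\mathsf E_t$. Put
$$\lambda=\frac\alpha{2\kappa},\qquad\beta=\frac\lambda{4\kappa},\qquad\mathsf C_t=\mathtt X_t^\circ+\lambda\mathsf S_t\subseteq2\mathsf Q .$$
For each $c\in\mathsf C_t$, fix a decomposition $c=x+\lambda e$ with $x\in\mathtt X^\circ_t$ and $e\in\mathsf S_t$. For $t<N$, take $e^+$ from part 3 of Lemma 2 and define
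$$F_t(c)=\Phi_t(x)+\lambda e^++\tfrac\lambda2\mathsf D_t .$$
Lemma 2, part 1 of Lemma 1 and the inequality $\lambda\kappa+\lambda/2\le\alpha\le1$ give
$$F_t(c)\subseteq\Pi_{m(t)}c+2\mathsf D_t,\qquad F_t(c)+\tfrac\lambda2\mathsf D_t\subseteq\mathsf C_{t+1}.$$
Also $2\beta(I-\Pi_{m(t)})\mathsf Q\subseteq\frac\lambda2\mathsf D_t$. Hence Lemma 3 applies after all states are divided by $2$.

Scaling back, we obtain node sets with $\mathtt X_0\subseteq\mathsf C_0\subseteq\operatorname{conv}\mathsf Z_0$. Every node has the form $z=c+y$, where $c=x+\lambda e$ is its guide and $y\in2\beta\mathsf Q\subseteq\frac\lambda2\mathsf E_t$.

Let $t<N$, and choose $y^+$ with $(y,y^+)\in\frac\lambda2\mathsf G_t$. Then $y^+\in\Pi_{m(t)}y+\frac\lambda2\mathsf D_t$ and $(\lambda e+y,\lambda e^++y^+)\in\alpha\mathsf G_t$. Part 2 of Lemma 1 provides an input for $z$ that satisfies the constraint $\mathbb Y_t^\varepsilon$. All its successors under $\Theta_t$ and $\mathsf W_t$ lie in
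$$\Phi_t(x)+\lambda e^++y^+\subseteq F_t(c)+\Pi_{m(t)}(z-c)\subseteq\operatorname{conv}\mathsf Z_{t+1}.$$
For $t=N$ we have $z-x\in\alpha\mathsf E_N\subseteq\varepsilon\Delta\mathbb X_f$, so the terminal constraint $\mathbb X_f^\varepsilon$ holds. The tree is therefore $\varepsilon$-exact. Since $\beta=\varepsilon/(40\cdot35^{2n}(1+\Lambda))$, Lemma 3 gives a bound of the form (17).

For general sets, let $a\ge1$ bound the norms of all the matrices $[A\ B]$, and put $\iota_t=\iota(4a)^t$ with $\iota>0$. Add balls of radii $a\iota_t$, $\iota_t$ and $\iota_N$ to $\mathsf W_t$, $\mathbb Y_t$ and $\mathbb X_f$, respectively. Assumption 1 then holds with $\max\{\Lambda,1\}$.

The new feasible domains contain $\mathtt X_t+\iota_t\mathbb B$. Indeed, with the old input, an offset of length $\iota_t$ produces an offset of length at most $a\iota_t+(1+2\varepsilon)a\iota_t\le\iota_{t+1}$. The first part of the proof thus gives trees whose domains contain $\mathtt X_0$ and whose width is bounded independently of $\iota$. Repeat nodes so that all lists have the same length, and let $\iota\to0$ along a sequence on which all nodes and inputs converge. The conditions (3) and the inclusion of $\mathtt X_0$ pass to the limit. ∎

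The margin can be moved out of the constraints when the sets surround the origin. The hypothesis below holds with $\gamma=2$ for symmetric sets, and with some $\gamma$ whenever the origin is an interior point of every set.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\Delta S\subseteq\gamma S$ for some $\gamma\ge1$ and all $S$ among $\mathsf W_t,\mathbb Y_t,\mathbb X_f$. Let $\mathtt X_0$ be the feasible domain for $(\mathsf W_t,\mathbb Y_t,\mathbb X_f)$, and let $0<\varepsilon\le\frac12$. Then there is a bundled tree for $((1-\varepsilon)^2\mathsf W_t,\mathbb Y_t,\mathbb X_f)$ whose domain contains $(1-\varepsilon)\mathtt X_0$ and whose width is at most $(2\gamma C^n(1+\Lambda)/\varepsilon)^{6n}$.*

**Proof.** Each of the sets satisfies $(1-\varepsilon)S^{\varepsilon/\gamma}\subseteq S$. Apply Theorem 1 with accuracy $\varepsilon/\gamma$ to the disturbance sets $(1-\varepsilon)\mathsf W_t$, for which Assumption 1 holds with $2\Lambda$. Then multiply all nodes and inputs by $1-\varepsilon$. ∎

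**Corollary 2.** *Let the data of (1) be given for all $t\ge0$, and let Assumption 1 hold with a single $\Lambda$. There is an infinite bundled tree for $(\mathsf W_t,\mathbb Y^\varepsilon_t)$ whose width is at most (17). Its domain contains every state from which some causal policy satisfies the constraints $\mathbb Y_t$ for all time under the disturbances $\mathsf W^\varepsilon_t$.*

**Proof.** For each $N$, apply Theorem 1 with the state projection of $\mathbb Y_N$ as terminal set. The nodes and inputs of stage $t<N$ lie in the compact set $\mathbb Y_t^\varepsilon$. A diagonal subsequence converges at every stage, and the required inclusions pass to the limit. ∎

**Remark 2.** Suppose that Assumption 1 holds only from a robust horizon $N_r$ onwards. One can keep the full tree until $N_r$, as in [1], and apply Theorem 1 to the remaining stages. All leaves lie in $\mathtt X_{N_r}$, so they share a single bundled tail. Its width does not depend on $N_r$ or on $N$.

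## 6 Case study

### 6.1 The effect of the uncertainty ratio on the width

The first example is a weakly damped system with an uncertain rotation.

**Theorem 2.** *Let $n\ge2$, $N\ge1$, $\Lambda>0$ and $0<\varepsilon\le1$. There is a robustly stable time-invariant system with polytopic data that satisfies Assumption 1, and for which every $\varepsilon$-exact tree has width at least*
$$\left(\frac1{4000}\min\Big\{\frac\Lambda\varepsilon,\sqrt{\frac N\varepsilon}\Big\}\right)^{n-1}.$$

**Proof.** Put $\gamma=1/(N+1)$ and $r=\frac1{13}\min\{\Lambda\gamma,\sqrt{\varepsilon\gamma}\}$. Consider
$$x^+=\big((1-\gamma)I+r\Omega\big)x+w,\qquad w\in\mathsf W,\qquad x\in\mathbb X=\mathbb X_f,$$
with $B=0$. The matrix $\Omega$ ranges over a polytope of skew-symmetric matrices of operator norm at most $1$ that contains all those of norm at most $\frac12$. The sets $\mathsf W$ and $\mathbb X$ are symmetric polytopes with
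$$\gamma\mathbb B\subseteq\mathsf W\subseteq(1+\varepsilon)\gamma\mathbb B,\qquad(1+11\varepsilon)\mathbb B\subseteq\mathbb X\subseteq(1+12\varepsilon)\mathbb B .$$
Assumption 1 holds, because $\|r(\Omega-\Omega')x\|_2\le26r\le2\Lambda\gamma$ on $\mathbb X$.

The system matrices have norm at most $\sqrt{(1-\gamma)^2+r^2}\le1-\gamma+\varepsilon\gamma/2<1$. Also $\mathsf W^\varepsilon\subseteq(1+5\varepsilon)\gamma\mathbb B$ and $(1+11\varepsilon)(1-\varepsilon/2)\ge1+5\varepsilon$. The ball $(1+11\varepsilon)\mathbb B$ is therefore invariant under the disturbances $\mathsf W^\varepsilon$, and $\mathbb B\subseteq\mathtt X_0$.

Take an $\varepsilon$-exact tree of width $M$. For a unit vector $p$, let $h_t(p)=\max_{z\in\mathsf Z_t}\langle p,z\rangle$, and let $\varphi_t(p)$ be the angle between $p$ and a maximizing node. Choosing $\Omega$ of norm $\frac12$ in the plane of these two vectors, and $w=\gamma p$, gives
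$$h_{t+1}(p)\ge(1-\gamma)h_t(p)+\gamma+\tfrac r2\sin\varphi_t(p).\tag{18}$$
Here we used that $h_t\ge1$, which follows inductively from $h_0\ge1$ and (18). It ensures that the maximizing node has length at least $1$ and that $\varphi_t(p)$ is acute.

A spherical cap of angular radius $\varphi\le\pi/2$ has normalized area at most $\frac12\sin^{n-1}\varphi$. With $s=M^{-1/(n-1)}$, we thus have $\sin\varphi_t\ge s$ on at least half of the sphere. Let $\bar h_t$ be the average of $h_t$ over the sphere. By (18),
$$\bar h_{t+1}-1\ge(1-\gamma)(\bar h_t-1)+rs/4 .$$
Since $(1-\gamma)^N\le\frac12$, it follows that $\bar h_N-1\ge rs/(8\gamma)$. On the other hand, $\mathsf Z_N\subseteq\mathbb X^\varepsilon\subseteq(1+38\varepsilon)\mathbb B$. Hence $1/s\ge r/(304\,\gamma\varepsilon)$, which gives the stated bound. ∎

For $N\ge\Lambda^2/\varepsilon$, Theorem 2 shows that the exponent $6n$ in (17) cannot be replaced by one below $n-1$. For $\Lambda\ge\sqrt{\varepsilon N}$, it matches Remark 1 up to a factor depending on $n$. Without a restriction such as Assumption 1, no bound on the width can be independent of the horizon.

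### 6.2 The effect of the uncertainty ratio on linear tubes

Call a policy *scenario-affine* if each input is affine in the past additive disturbances, with coefficients that may depend arbitrarily on the past realizations of $(A,B)$. This class contains the policies predicted by the scheme of [1] when all additive disturbances are assigned to the invariant tube, for any robust horizon. It also allows scenario-dependent gains.

Let $k\ge2$ be an integer and $N=k^2$. The state is $(y,s)\in\mathbb R^2\times\mathbb R$, the input is $u\in\mathbb R^2$, and
$$y^+=y+U\vartheta+w_y,\qquad s^+=w,\qquad U=\begin{pmatrix}s/2+u_1&u_2\\u_2&s/2-u_1\end{pmatrix}.\tag{19}$$
The uncertain parameter satisfies $\|\vartheta\|_1\le1$. The set $\mathsf W$ is given by $\|w_y\|_\infty\le1/k$ and $|w|\le1$. The constraints are $\|u\|_\infty\le1$ and, at all stages, $\|y\|_\infty\le2k$ and $|s|\le1$. Since $\|U(\vartheta-\vartheta')\|_\infty\le3$, Assumption 1 holds with $\Lambda=3k/2$.

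**Proposition 1.** *For system (19), the origin lies in the feasible domain of the full tree. A scenario-affine policy that is feasible from the origin for the disturbances $\rho\mathsf W$ exists only if $\rho\le16/\Lambda$.*

**Proof.** Let $y'$ be $y$ minus the sum of the past $w_y$. Choose $U=s\,qq^{\mathsf T}$, where $q$ is a unit vector orthogonal to $y'$; this is the strategy known from balancing games [17, 18]. It needs only $\|u\|_\infty\le\frac12$, and $\|y'\|_2^2$ grows by at most $1$ per step. Hence $\|y\|_\infty\le\sqrt N+N/k=2k$.

Now take a scenario-affine policy and set $w_y=0$. Then
$$y_N=g+\sum_{i=0}^{N-2}g_iw_i,\qquad g_i=\sum_{t=i+1}^{N-1}U_{ti}\vartheta_t .$$
Here $g$ depends only on the parameters, $U_{ti}$ depends only on $\vartheta_0,\dots,\vartheta_{t-1}$, and $\operatorname{tr}U_{i+1,i}=1$. Draw the $\vartheta_t$ independently and uniformly from the four vertices. The terms of $g_i$ are martingale differences, so Jensen's inequality gives
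$$\mathbb E\|g_i\|_1\ge\mathbb E\|U_{i+1,i}\vartheta_{i+1}\|_1\ge\tfrac12 .$$
For some parameter sequence and some coordinate $l$, we therefore have $\sum_i|(g_i)_l|\ge(N-1)/4$. Choosing the signs of $w_i=\pm\rho$ shows that $\rho(k^2-1)/4\le2k$. Thus $\rho\le32/(3k)=16/\Lambda$. ∎

For the same system, Corollary 1 gives a bundled tree that tolerates $(1-\varepsilon)^2\mathsf W$ from the origin, with a width polynomial in $\Lambda/\varepsilon$.

## 7 Conclusion

When the ratio $\Lambda$ of parametric to additive uncertainty is bounded, the feasible domain of multi-stage MPC can be recovered, up to a margin $\varepsilon$, with a number of nodes per stage that depends only on $n$, $\Lambda$ and $\varepsilon$. For $n\ge2$, $\Lambda\ge1$ and long horizons, the worst-case number lies between $(\Lambda/\varepsilon)^{n-1}$ and $(\Lambda/\varepsilon)^{6n}$, up to factors depending on $n$.

The results concern robust constraint satisfaction and the number of nodes. They do not address the weighted objective of multi-stage MPC. The construction starts from the exact feasible domains and uses the system data of the whole horizon, and its constants are far too large for direct use. The exact exponent and an efficient offline method for placing the nodes remain open.

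## References

[1] S. Subramanian, S. Lucia, R. Paulen, S. Engell. Tube-enhanced multi-stage MPC for flexible robust control of constrained linear systems with additive and parametric uncertainties. arXiv:2012.14848.

[2] P. O. M. Scokaert, D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automat. Control* 43, 1998.

[3] S. Lucia, T. Finkler, S. Engell. Multi-stage nonlinear model predictive control applied to a semi-batch polymerization reactor under uncertainty. *J. Process Control* 23, 2013.

[4] W. Langson, I. Chryssochoos, S. V. Raković, D. Q. Mayne. Robust model predictive control using tubes. *Automatica* 40, 2004.

[5] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.

[6] J. Fleming, B. Kouvaritakis, M. Cannon. Robust tube MPC for linear systems with multiplicative uncertainty. *IEEE Trans. Automat. Control* 60, 2015.

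[7] M. E. Villanueva, M. A. Müller, B. Houska. Configuration-constrained tube MPC. arXiv:2208.12554.

[8] B. Houska, M. A. Müller, M. E. Villanueva. Polyhedral control design: theory and methods. arXiv:2412.13082.

[9] J. Hanema, M. Lazar, R. Tóth. Heterogeneously parameterized tube model predictive control for LPV systems. arXiv:1910.08449.

[10] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[11] S. Zhang, X. A. Sun. On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759.

[12] R. J. Lohner. Enclosing the solutions of ordinary initial and boundary value problems. In *Computer Arithmetic: Scientific Computation and Programming Languages*, Teubner, 1987.

[13] W. Kühn. Rigorously computed orbits of dynamical systems without the wrapping effect. *Computing* 61, 1998.

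[14] P.-O. Gutman, M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Trans. Automat. Control* 31, 1986.

[15] N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[17] J. Spencer. Balancing games. *J. Combin. Theory Ser. B* 23, 1977.

[18] R. V. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.* 59, 2006.
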